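\documentclass[preprint,authoryear,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\begin{frontmatter}

\title{How many cycles are needed to check a periodic vector ARMA model with dependent errors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study diagnostic checking of $d$-dimensional periodic ARMA$(p,q)$ models with uncorrelated but dependent errors. The number $N$ of observed cycles is fixed, the period tends to infinity, and the coefficients vary freely with the season. Misfit is the root mean square violation of finitely many Yule--Walker equations. Under uniform moment, weak dependence and identification conditions, we prove that every fixed misfit can be detected if and only if $N\ge2(dp+1)$, whatever $q$. Unknown seasonal means cost exactly two more cycles. Two further results concern zero-mean autoregressions. If the errors are martingale differences under both hypotheses, and the lagged values have a density bounded above and below near the origin, the minimal number of cycles drops to two. If the errors are only uncorrelated and the covariance eigenvalues lie in $[1,\kappa]$, the smallest detectable misfit decays exponentially in $N$ until the threshold, and we find the exact exponent for $N\le dp$. Under stronger moment and dependence conditions, a determinantal portmanteau test controls its level and attains the optimal detection rate from the threshold on.
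\end{abstract}

\end{frontmatter}

\section{Introduction}

\noindent In a periodic time series model, each season has its own coefficients and is observed once per cycle. The period $s$ is often much larger than the number $N$ of cycles. Ten years of daily river flows, for example, give $s=365$ and $N=10$. No seasonal coefficient can then be estimated accurately, and one faces an incidental parameter problem in the sense of \citet{NS48}. Smoothness across seasons can be imposed \citep{LSB06}, but this is a further hypothesis, distinct from the adequacy of the orders.

Adequacy is usually checked with a portmanteau test \citep{BP70}. Periodic versions for independent errors are due to \citet{McL94}, \citet{UD09} and \citet{DL13}. Linear representations of nonlinear or aggregated processes have errors that are only uncorrelated, and such models are called weak. \citet{FRZ05} obtained portmanteau tests for weak ARMA models, and \citet{BMIA24} for weak periodic ARMA models. \citet{BMU24}, whose paper is our starting point, treated weak periodic vector autoregressions (PVAR).

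These periodic tests are justified for fixed $s$ and $N\to\infty$. In the simulations of \citet{BMU24}, the level is satisfactory from about a thousand cycles on, and those authors advise against their test for short series. This raises the question of what is demanded by the method and what is demanded by the problem. How many cycles does \emph{any} diagnostic need, and how many of them are the price of dependent errors?

This article answers both questions for long periods. Under the uniform moment, dependence and identification conditions of Section~\ref{model}, a $d$-dimensional weak periodic vector ARMA (PVARMA) model of orders $(p,q)$ can be checked consistently as $s\to\infty$ if and only if
\[
N\ge 2(dp+1).
\]
The moving average part costs nothing, and unknown seasonal means cost two cycles. Below the threshold, a mixture of adequate models and a mixture of inadequate ones give exactly the same law to the sample, for every period $s\ge p+q+2$.

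For zero-mean autoregressions we prove two further results. First, with martingale difference errors under both hypotheses and a density condition, two cycles are necessary and sufficient for all $d$ and $p$. Allowing merely uncorrelated errors thus multiplies the minimal record length by $dp+1$. Second, when the covariance eigenvalues lie in $[1,\kappa]$, $N$ cycles detect a misfit of order $\rho^{N/2}$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This holds even if each equation has far more coefficients than there are cycles. For $N\le dp$, no test improves on it by more than a factor of order $\sqrt N$.

Several ingredients come from earlier work. Determinants of autocovariances identify ARMA orders in the corner method of \citet{BGM80}. Their unbiased estimation rests on Andr\'eief's identity, and \citet{SDL24} use $U$-statistics to test polynomial constraints on covariances. That $N$ replications reveal $N$ moments of a mixing law is classical for binomial mixtures \citep{T63}. Closest in spirit are two papers on discrete data. \citet{CDKS18} test conditional independence by estimating a quartic polynomial in each stratum, and match three moments for their lower bound. \citet{McC25} shows that the smallest sample size for an unbiased multinomial test is the degree of a separating polynomial. Polynomial approximation of an inverse covariance matrix is used by \citet{KV18}, and the constant $\rho$ is familiar from the decay of inverses of band matrices \citep{DMS84}. To our knowledge, the thresholds and the matching time series constructions given here are new.

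Section~\ref{model} introduces the model and the assumptions. Section~\ref{estimation} describes what can be estimated from $N$ cycles. The main results are in Section~\ref{results}, and Section~\ref{example} works out the simplest case. Section~\ref{conclusion} concludes. All proofs are in the appendix.

\section{Weak periodic vector ARMA models and assumptions}\label{model}

\noindent Let $(Y_t)_{t\in\mathbb Z}$ be a $d$-dimensional process whose law is invariant under a time shift of length $s$. We observe $Y_1,\dots,Y_{Ns}$. The seasonal means $\mu_t=\E Y_t$ are either known to be zero, and we put $\iota=0$, or unknown, and we put $\iota=1$. The null hypothesis $H_0$ is the weak PVARMA$(p,q)$ model
\begin{equation}\label{pvarma}
Y_t-\mu_t-\sum_{j=1}^p\Phi_j(t)(Y_{t-j}-\mu_{t-j})=\epsilon_t+\sum_{j=1}^q\Theta_j(t)\epsilon_{t-j},
\end{equation}
where the coefficients have period $s$ and $\epsilon_t$ is the linear innovation of $Y_t$. Decomposing the left side along the successive innovations shows that \eqref{pvarma} holds for some $\Theta_j(t)$ if and only if this left side is uncorrelated with $Y_u$ for all $u<t-q$.

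Fix a number $M\ge1$ of additional lags. Put $k=dp$, $m=k+1+\iota$, $L=p+q+M$ and
\[
X_t=(Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top,\qquad
Z_t=(Y_{t-q-1}^\top,\dots,Y_{t-L}^\top)^\top,\qquad
W_t=(Y_t^\top,\dots,Y_{t-L}^\top)^\top .
\]
We call $W_t$ a window. With $\|\cdot\|$ the Euclidean norm of a vector or matrix, the \emph{misfit} is defined by
\[
\Delta(\nu)=\min_{\Phi\in\mathbb R^{d\times k}}\|\cov(Y_\nu-\Phi X_\nu,Z_\nu)\|,
\qquad
\Delta^2=\frac1{ds}\sum_{\nu=1}^s\Delta^2(\nu).
\]
Thus $\Delta$ is the root mean square violation of the Yule--Walker equations, per series and per season. It vanishes under $H_0$.

A family $\F$ of laws, with various periods, is called \emph{admissible} if it satisfies the following assumptions with common constants.
\begin{itemize}
\item[\bf(A1):] $\sup_t\E\|Y_t\|^{2+\tau}\le C$ for some $\tau>0$.
\item[\bf(A2):] There is a sequence $a(h)\downarrow0$ such that
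\[
|\cov\{f(Y_{t_1},\dots,Y_{t_u}),\,g(Y_{t_{u+1}},\dots,Y_{t_v})\}|\le v\,a(t_{u+1}-t_u)
\]
whenever $t_1\le\dots\le t_v$ and $f,g$ are bounded by one and $1$-Lipschitz in each argument.
\item[\bf(A3):] The matrix $C_X(\nu)=\cov(X_\nu,Z_\nu)$ satisfies $C_X(\nu)C_X^\top(\nu)\ge cI_k$ for all $\nu$, with $c>0$.
\end{itemize}
Assumption (A2) is a weak dependence condition in the sense of \citet{DL99}. It holds if $Y$ is strongly mixing at any common rate. By truncation of the filter, it also holds for causal linear filters, with uniformly geometric coefficients, of a strongly mixing noise with bounded variance. Assumption (A3) identifies the autoregressive coefficients. It is void for $p=0$, and for $q=0$ it holds as soon as $\var X_\nu$ is bounded below. No smoothness in $\nu$ is assumed.

Let $\F_s$ be the set of laws in $\F$ with period $s$. We say that \emph{$N$ cycles detect the misfit $\delta$ in $\F$} if there are tests $T_s=T_s(Y_1,\dots,Y_{Ns})\in[0,1]$ such that
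\begin{equation}\label{risk}
\sup_{\F_s\cap H_0}\E T_s+\sup_{\F_s\cap\{\Delta\ge\delta\}}\E(1-T_s)\longrightarrow0\qquad(s\to\infty).
\end{equation}
The tests may depend on $\delta$ and on the constants of $\F$. The integers $d,p,q,M,N$ are fixed in all limits. The letters $c,C$ denote positive constants that do not depend on $s$ or on the law in $\F$.

\section{Estimating seasonal averages from few cycles}\label{estimation}

\noindent The moments of a given season cannot be estimated consistently. Seasonal averages of polynomials in these moments can be, provided the degree is at most $N$.

\begin{proposition}\label{lln}
Let $\F$ be admissible. Let $f$ be a locally Lipschitz vector function with $\|f(w)\|\le C(1+\|w\|^2)$, and let $u$ be a polynomial of degree at most $N$. For every $\varepsilon>0$ there are statistics $\hat u_s$ such that
\[
\sup_{\F_s}\PP\Big\{\Big|\hat u_s-\frac1s\sum_{\nu=1}^su\big(\E f(W_\nu)\big)\Big|>\varepsilon\Big\}\longrightarrow0 .
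\]
\end{proposition}

The squared misfit is a rational function of the moments, so we clear its denominator. For $i=1,\dots,d$, let
\[
A_{t,i}=(Y_t(i),X_t^\top)^\top,\qquad C_i(\nu)=\cov(A_{\nu,i},Z_\nu),\qquad D(\nu)=\sum_{i=1}^d\det\{C_i(\nu)C_i^\top(\nu)\}.
\]
Suppose that $N\ge2m$ and $L<\nu\le s$. For a set $I\subset\{0,\dots,N-1\}$ of $m$ cycles, put
\[
\hat C_i(\nu,I)=\sum_{n\in I}A_{ns+\nu,i}Z_{ns+\nu}^\top ,
\]
where, if $\iota=1$, both vectors are first centred at their averages over $n\in I$. Let $U_\nu$ be the average of
\begin{equation}\label{Unu}
\frac1{\{(k+1)!\}^2}\sum_{i=1}^d\det\{\hat C_i(\nu,I)\hat C_i^\top(\nu,J)\}
\end{equation}
over all pairs $(I,J)$ of disjoint sets of $m$ cycles.

\begin{proposition}\label{det}
We have $D(\nu)=\det\{C_X(\nu)C_X^\top(\nu)\}\,\Delta^2(\nu)$. The statistic $U_\nu$ is a fixed linear combination of products of at most $2m$ factors. Each factor is a monomial of degree at most two in one window $W_{ns+\nu}$, and different factors come from different cycles. If these windows were independent, $\E U_\nu$ would equal $D(\nu)$. In particular, $D(\nu)$ is a polynomial of degree at most $2m$ in $(\E W_\nu,\E W_\nu W_\nu^\top)$.
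\end{proposition}

\section{Diagnostic checking with a fixed number of cycles}\label{results}

\subsection{The minimal number of cycles}

\noindent Propositions~\ref{lln} and~\ref{det} show that $2m$ cycles are enough. The main theorem states that no procedure of any kind manages with fewer.

\begin{theorem}\label{threshold}
Let $d,M\ge1$, $p,q\ge0$ and $N^*=2(dp+1+\iota)$.
\begin{itemize}
\item[(i)] If $N\ge N^*$, then $N$ cycles detect every misfit $\delta>0$ in every admissible family.
\item[(ii)] There are an admissible family $\F$ and a number $\delta_0>0$ with the following property. For every $s\ge p+q+2$ there are finite sets
\[
\mathcal P_0\subset\F_s\cap H_0,\qquad \mathcal P_1\subset\F_s\cap\{\Delta\ge\delta_0\},
\]
whose uniform mixtures give the same law to $(Y_1,\dots,Y_{Ns})$ for every $N<N^*$. For these $N$ and $\delta=\delta_0$, the left side of \eqref{risk} is therefore at least one for every test.
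\end{itemize}
\end{theorem}

\begin{remark}
The processes in part (ii) are small perturbations of a Gaussian moving average. They are finitely dependent and have moments of all orders. Under $H_0$ their autoregressive coefficients can be made arbitrarily small. The impossibility is therefore unrelated to heavy tails, persistence or lack of identification.
\end{remark}

We now isolate the effect of dependent errors. In the rest of this subsection and in the next one, $q=\iota=0$. Then $Z_t=(X_t^\top,Z_t^{\circ\top})^\top$, where $Z_t^\circ$ collects the lags $p+1,\dots,p+M$. Write the linear projection of $Y_t$ on $Z_t$ as $B_1(t)X_t+B_2(t)Z_t^\circ$. We have
\begin{equation}\label{B2}
\Delta(\nu)=\min_\Phi\|(B_1(\nu)-\Phi,\ B_2(\nu))\var Z_\nu\|,
\end{equation}
so the misfit measures the omitted coefficients $B_2(\nu)$. Consider the following assumption, again with common constants.
\begin{itemize}
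\item[\bf(A4):] For all $t$, $\E(Y_t\mid Z_t)$ is linear in $Z_t$, and $Z_t$ has a density between $c$ and $C$ on $[-1,1]^{d(p+M)}$.
\end{itemize}
The linearity holds for every PVAR$(p+M)$ process with independent or martingale difference errors.

\begin{theorem}\label{mds}
Let $q=\iota=0$. Two cycles detect every misfit $\delta>0$ in every admissible family satisfying {\rm(A4)}. One cycle does not, even for families of Gaussian PVAR$(p+1)$ processes.
\end{theorem}

\begin{remark}
The processes of Theorem~\ref{threshold}(ii) satisfy the density condition in (A4), because they contain an independent nondegenerate Gaussian component. The increase from $2$ to $2(dp+1)$ cycles comes solely from allowing the conditional mean to differ from the linear projection.
\end{remark}

\subsection{What shorter records can detect}

\noindent Theorem~\ref{threshold} does not say how large an undetectable misfit can be. For $\kappa>1$, consider the assumption
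\begin{itemize}
\item[\bf(A5):] $I\le\var W_t\le\kappa I$ for all $t$.
\end{itemize}
Let $\delta_N$ be the infimum of the misfits that $N$ cycles detect in every admissible family satisfying (A5).

\begin{theorem}\label{resolution}
Let $q=\iota=0$ and $p\ge1$. Put
\[
n=\lfloor N/2\rfloor+1,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho_0=\frac{\kappa-1}{16\kappa}.
\]
Then $\delta_N\le4\kappa^2\rho^n$ for all $N\ge1$, and
\[
\delta_N\ge\frac{(1-\rho^2)\rho^n}{\sqrt{13N}}\ \text{ if }N\le dp,\qquad
\delta_N\ge\frac{2\rho_0^n}{\sqrt{13N}}\ \text{ if }N\le2dp+1,\qquad
\delta_N=0\ \text{ if }N\ge2dp+2 .
\]
\end{theorem}

\begin{remark}
The bounds do not involve $d$, $p$ or $M$. For fixed $\kappa$ and small $\delta$, the number of cycles needed to detect $\delta$ is thus of order $\min\{dp,\log(1/\delta)\}$. If $dp\to\infty$ first and then $\delta\to0$, it is equivalent to $2\log\delta/\log\rho$. Two additional cycles act like one step of the conjugate gradient method on the Yule--Walker equations: the error decreases at rate $\rho$ and vanishes after finitely many steps.
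\end{remark}

\subsection{A determinantal portmanteau test}

\noindent We return to general $q$ and $\iota$, and calibrate a test at the threshold. Split the seasons $L+1,\dots,s$ into consecutive batches of length $b=\lfloor s^{1/3}\rfloor$, the last one possibly shorter. Define
\[
Q_s=\frac1{\sqrt s}\sum_{\nu=L+1}^sU_\nu,\qquad
\hat\sigma_s^2=\frac1s\sum_{\text{batches }\mathcal B}\Big(\sum_{\nu\in\mathcal B}U_\nu\Big)^2 .
\]
Fix $\alpha\in(0,1/2)$ and a floor $\sigma_0>0$. The test rejects $H_0$ when
\[
Q_s>z_{1-\alpha}\max(\hat\sigma_s,\sigma_0),
\]
where $z_{1-\alpha}$ is the standard normal quantile. No model coefficient is estimated, and the only variance needed is a scalar.

\begin{theorem}\label{clt}
Let $N\ge N^*$. Let $\F$ be admissible, with $\sup_t\E\|Y_t\|^{4+\tau}\le C$ and $a(h)=O(h^{-A})$ for every $A$.
\begin{itemize}
\item[(i)] Every sequence of laws in $\F_s\cap H_0$ has a subsequence along which $Q_s\to\mathcal N(0,\sigma^2)$ in distribution and $\hat\sigma_s\to\sigma$ in probability, for some $\sigma\ge0$. The asymptotic size is therefore at most $\alpha$. The rejection probability tends to $\alpha$ along null sequences with $\PP(\hat\sigma_s\ge\sigma_0)\to1$.
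\item[(ii)] If $s^{1/4}r_s\to\infty$, the power tends to one uniformly on $\F_s\cap\{\Delta\ge r_s\}$.
\item[(iii)] There is such a family in which, if $s^{1/4}r_s\to0$, the left side of \eqref{risk} with $\delta=r_s$ has lower limit at least one for all tests.
\end{itemize}
\end{theorem}

\section{An illustrative example}\label{example}

\noindent Take $d=p=M=1$ and $q=\iota=0$, so that $N^*=4$. For a given season, let $(y_n,x_n,z_n)$, $n=1,\dots,4$, be the observation and its two lags in four cycles. The model requires
\[
\cov(y,x)\cov(x,z)-\cov(y,z)\var(x)=0 .
\]
The expression \eqref{Unu} becomes
\[
\tfrac14(y_1x_2-y_2x_1)(x_1z_2-x_2z_1)\,(y_3x_4-y_4x_3)(x_3z_4-x_4z_3).
\]
Two cycles estimate the constraint. Two more are needed to estimate its square, since its sign may change from season to season.

To see why three cycles fail, suppose that $\cov(y,z)=0$. The model then holds exactly when the point $(\cov(y,x),\cov(x,z))$ lies on a coordinate axis. Draw this point, independently for disjoint groups of seasons, from the four points where a small circle meets the axes. Alternatively, draw it from the four points where the circle meets the diagonals. The first choice gives an adequate model and the second does not. Yet the two distributions have the same moments up to order three. If the law of one cycle is affine in the point, three cycles cannot distinguish them. The general proof replaces these two squares by two regular $2m$-gons.

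For a bivariate first-order model with unknown seasonal means, the type fitted to river flows by \citet{BMU24}, the long-period threshold is eight cycles.

\section{Conclusion}\label{conclusion}

\noindent Under (A1)--(A3) and for long periods, checking a weak PVARMA$(p,q)$ model requires exactly $2(dp+1)$ cycles, or two more with unknown means. For zero-mean autoregressions satisfying (A4), it requires two. Dependent errors therefore carry a cost that no better variance estimator or bootstrap can remove, but this cost is a small explicit number of cycles.

The positive results are asymptotic in $s$. We have run no simulations, and the period needed for good power may grow quickly with $dp$. Two questions remain open. One is the exact exponent of $\delta_N$ for $dp<N\le2dp+1$. The other is the threshold under season-dependent orders or linear constraints on the coefficients.

\appendix
\section{Proofs of the main results}

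\noindent Write $|\nu-\nu'|_s$ for the distance between two seasons modulo $s$. Any window of season $\nu$ and any window of season $\nu'$ are at least $|\nu-\nu'|_s-L$ time units apart.

\subsection{Proof of Proposition~\ref{lln}}

Multiply $f(w)$ by $\min\{1,(R+1-\|w\|)_+\}$. By (A1), this changes the bounded vectors $\E f(W_\nu)$ by $O(R^{-\tau})$. Taking $R$ large, we may assume that $f$ is bounded and Lipschitz. By linearity, we may also assume that $u(x)=x_{i_1}\cdots x_{i_r}$ with $r\le N$. Put
\[
V_\nu=\prod_{j=1}^rf_{i_j}(W_{(j-1)s+\nu}),\qquad u_\nu=u(\E f(W_\nu)),\qquad \hat u_s=\frac1s\sum_{\nu=L+1}^sV_\nu .
\]
Splitting off one window at a time with (A2) gives
\[
|\E V_\nu-u_\nu|\le Ca(s-L),\qquad
|\E V_\nu V_{\nu'}-u_\nu u_{\nu'}|\le Ca(|\nu-\nu'|_s-L)\quad\text{if }|\nu-\nu'|_s>L .
\]
The $V_\nu$ are bounded and $a(h)\to0$. Hence $\hat u_s-s^{-1}\sum_\nu u_\nu\to0$ in $L^2$, uniformly on $\F_s$.\hfill$\square$

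\subsection{Proof of Proposition~\ref{det}}

The Gram determinant $\det(C_iC_i^\top)$ equals $\det(C_XC_X^\top)$ times the squared distance from the first row of $C_i$ to the row space of $C_X$. The minimization defining $\Delta(\nu)$ separates over the rows of $\Phi$. Summing over $i$ gives the first claim.

By the Cauchy--Binet formula,
\begin{equation}\label{CB}
\det\{\hat C_i(\nu,I)\hat C_i^\top(\nu,J)\}=\sum_S\det\hat C_{i,S}(\nu,I)\,\det\hat C_{i,S}(\nu,J),
\end{equation}
where $S$ runs over the sets of $k+1$ columns. For $n\in I$, let $x_n=A_{ns+\nu,i}$, and let $z_n$ be the subvector of $Z_{ns+\nu}$ indexed by $S$. If $\iota=1$, append a coordinate $1$ to both. These vectors have dimension $m$. Taking a Schur complement when $\iota=1$, we get
\[
\det[x_n]_{n\in I}\,\det[z_n]_{n\in I}=\det\sum_{n\in I}x_nz_n^\top=m^\iota\det\hat C_{i,S}(\nu,I),
\qquad \det\E x_nz_n^\top=\det C_{i,S}(\nu).
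\]
The product of determinants on the left is linear in each $x_nz_n^\top$, which gives the stated form of $U_\nu$. For independent windows, expanding both determinants over permutations shows that its mean is $m!\det\E x_nz_n^\top$. This is Andr\'eief's identity. Since $m!/m^\iota=(k+1)!$ and $I\cap J=\emptyset$, the mean of \eqref{CB} is $\{(k+1)!\}^2\det(C_iC_i^\top)$. This proves the remaining claims.\hfill$\square$

\subsection{A hidden angle}

Let $Q_\omega$ be the law on $[0,2\pi)$ with density $\{1+\cos(\theta-\omega)\}/(2\pi)$. For $n\ge1$, put
\[
\Omega_0(n)=\{\pi l/n:0\le l<2n\},\qquad \Omega_1(n)=\Omega_0(n)+\frac\pi{2n}.
\]
Then $\sin n\omega=0$ on $\Omega_0(n)$ and $|\sin n\omega|=1$ on $\Omega_1(n)$. We will use the classical identity
\begin{equation}\label{sine}
\prod_{j=1}^n|\sin(\omega+\pi j/n)|=2^{1-n}|\sin n\omega| .
\end{equation}

\begin{lemma}\label{angle}
If $\theta\sim Q_\omega$, then $\E e^{\mathrm i\theta}=e^{\mathrm i\omega}/2$ and $\E e^{\mathrm ih\theta}=0$ for integers $h\ge2$. If $N\le2n-1$, the averages of $Q_\omega^{\otimes N}$ over $\Omega_0(n)$ and over $\Omega_1(n)$ are equal.
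\end{lemma}

\begin{proof}
The first claim follows by integration. The density of $Q_\omega^{\otimes N}$ is a trigonometric polynomial in $\omega$ of degree at most $N$. For $0<|h|<2n$, the function $e^{\mathrm ih\omega}$ has average zero over both sets.
\end{proof}

The lemma is used as follows. A \emph{site} is a pair (time, coordinate), and $e_v$ is the unit vector at site $v$. A \emph{pattern} is a random vector on finitely many sites, given by a fixed function of $\theta\sim Q_\omega$ and of independent auxiliary variables. We place the pattern at disjoint positions inside a cycle and give each position its own $\omega$. The same $\omega$'s are used in every cycle, but all copies of the pattern are independent. The resulting process has period $s$.

Let $\mathcal P_i$ be the set of laws obtained when all the $\omega$'s lie in $\Omega_i(n)$. The sample involves $N$ angles at each position. By Lemma~\ref{angle}, \emph{the uniform mixtures of $\mathcal P_0$ and $\mathcal P_1$ give the same law to the sample if $N\le2n-1$.} This remains true after adding a fixed independent process.

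\subsection{Proof of Theorem~\ref{threshold}}

For part (i), Proposition~\ref{det} and (A3) show that $s^{-1}\sum_\nu D(\nu)$ is zero under $H_0$ and at least $c\delta^2$ when $\Delta\ge\delta$. Since $D(\nu)$ has degree at most $2m\le N$, Proposition~\ref{lln} estimates this average within $c\delta^2/3$. We reject when the estimate exceeds $c\delta^2/2$.

The proof of part (ii) has three steps.

\subsubsection*{Step 1: construction}

Divide each cycle into $\lfloor s/(p+q+2)\rfloor$ blocks of $p+q+2$ times and a remainder. Number the times of a block $0,\dots,p+q+1$. Let $v_0=(0,1)$ and $v_{k+1}=(p+1,1)$. Let $v_1,\dots,v_k$ list all sites at times $1,\dots,p$, in nondecreasing order of time. Write $v_j^+$ for $v_j$ shifted forward by $q$ time units. The $k+1$ distinct pairs $\{v_{j-1},v_j^+\}$, $1\le j\le k+1$, are called \emph{links}.

Put $\psi_j=\sin(\theta+\pi j/m)$. Let the $\xi_j$ be independent $\mathcal N(0,1)$ variables, and let $\lambda>0$ be small. If $\iota=0$, the pattern is
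\[
\zeta=\lambda\sum_{j=1}^{k+1}\xi_j\,(e_{v_{j-1}}+\psi_je_{v_j^+}).
\]
If $\iota=1$, we take an independent Bernoulli$(1/2)$ variable $\beta$ and use
\[
\zeta=\lambda\sum_{j=1}^{k}\xi_j\,(e_{v_{j-1}}+\psi_je_{v_j^+})
+\lambda\beta\,\psi_{k+1}e_{v_k}+\lambda(1-\beta)\,\psi_{k+2}e_{v_{k+1}^+}.
\]
Place one pattern in each block, with $\zeta=0$ on the remainder, and set
\[
Y_t=Y_t^0+\zeta_t,\qquad Y_t^0=g_t+\tfrac12g_{t-q},
\]
where the $g_t$ are independent $\mathcal N(0,I_d)$ vectors, independent of $\zeta$. Define $\mathcal P_0$ and $\mathcal P_1$ as above, with $n=m$. Their mixtures agree on the sample for $N\le2m-1$.

These processes satisfy (A1) and (A2) with common constants, and they are centred if $\iota=0$. For $Y^0$, the covariance between $X_t$ and $(Y_{t-q-1},\dots,Y_{t-q-p})$ is triangular with nonzero diagonal. Adding $\zeta$ changes it by $O(\lambda^2)$, so (A3) holds for small $\lambda$.

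\subsubsection*{Step 2: covariances}

Put $x_j=\sin(\omega+\pi j/m)$, so that $\E\psi_j=x_j/2$. The covariance of $\zeta$ between two distinct sites vanishes unless they form a link. On link $j$ it equals $\lambda^2x_j/2$, with one exception. If $\iota=1$, the product of the two ends of the last link has mean zero, and their covariance is $-\lambda^2x_{k+1}x_{k+2}/16$. In both cases, \eqref{sine} shows that the product of the link covariances has modulus $c_\lambda|\sin m\omega|$, with $c_\lambda>0$.

Consider the matrix
\[
G_{ij}=\cov\{Y(v_i^+),Y(v_j)\},\qquad 0\le i\le k+1,\quad 0\le j\le k .
\]
If $j<i$, the lag between the two sites is at least $q$. It equals $q$ only when their coordinates differ. Hence $Y^0$ contributes an upper triangular matrix with nonzero diagonal. Below the diagonal, $\zeta$ contributes only the link covariances $G_{i,i-1}$. We deduce two facts.
\begin{itemize}
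\item[(a)] For small $\lambda$ and all $\omega$, every principal submatrix of $(G_{ij})_{0\le i,j\le k}$ is invertible.
\item[(b)] The square matrix formed by rows $1,\dots,k+1$ of $G$ is triangular. Its determinant has modulus $c_\lambda|\sin m\omega|$.
\end{itemize}

\subsubsection*{Step 3: adequacy and misfit}

For each $t$, we look for $\Phi$ such that $Y_t-\Phi X_t$ is uncorrelated with all sites before time $t-q$. Covariances at lags greater than $q$ come only from links. Thus $\Phi=0$ works if $t$ is in the remainder, or if $0\le t\le q$ in its block.

Let $q<t\le p+q+1$ and $j=d(t-q-1)$. The sites before time $t-q$ are $v_0,\dots,v_j$, the other sites at time $0$, and the sites at negative times. The last two groups are uncorrelated with $Y_t$ and with every $Y(v_i^+)$. They can be ignored as long as only the $Y(v_i^+)$ are used as regressors.

If $t\le p+q$, the sites $v_0^+,\dots,v_j^+$ have times in $[q,t-1]\subset[t-p,t-1]$, so they belong to $X_t$. By (a), their covariance matrix with $v_0,\dots,v_j$ is invertible. A suitable $\Phi$ therefore exists for every $\omega$.

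If $t=p+q+1$, then $X_t$ consists of the sites $v_1^+,\dots,v_k^+$. Coordinates $2,\dots,d$ of $Y_t$ are uncorrelated with all sites before time $t-q$. For the first coordinate, a solution exists exactly when row $k+1$ of $G$ lies in the span of rows $1,\dots,k$. Moreover, $\Delta(t)$ is the distance from that row to this span. Rows $1,\dots,k$ are independent by (a). By (b), a solution exists if and only if $\sin m\omega=0$.

Hence $\mathcal P_0\subset H_0$, and the autoregressive coefficients are $O(\lambda^2)$ by (A3). For a law in $\mathcal P_1$, the last season of each block has misfit at least $c>0$, because $\Omega_1(m)$ is finite. There are at least $s/\{2(p+q+2)\}$ blocks, so $\Delta^2\ge c^2/\{2d(p+q+2)\}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{mds}}

\emph{Two cycles suffice.} The lower bound on the density gives $\var Z_\nu\ge cI$. With (A1) and \eqref{B2}, this shows that $B_1(\nu)$ is bounded and that $c\Delta(\nu)\le\|B_2(\nu)\|\le C\Delta(\nu)$. Let $\chi(x)=(1-\|x\|)_+$ and, for $0<r<1$,
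\[
f(W_t)=r^{-k}\,Y_tZ_t^{\circ\top}\,\chi(X_t/r)\,\chi(Z_t^\circ).
\]
By (A4), we may replace $Y_t$ by $B_1X_t+B_2Z_t^\circ$ when computing $\E f(W_t)$. The two density bounds then give
\[
\E f(W_\nu)=B_2(\nu)H_\nu+O(r),\qquad
H_\nu=r^{-k}\,\E\{Z_\nu^\circ Z_\nu^{\circ\top}\chi(X_\nu/r)\chi(Z_\nu^\circ)\}\ge cI,
\]
with constants independent of $r$. Hence $\{s^{-1}\sum_\nu\|\E f(W_\nu)\|^2\}^{1/2}$ is at most $Cr$ under $H_0$. It is at least $c\delta-Cr$ when $\Delta\ge\delta$. Fix $r$ so small that these bounds are separated, and apply Proposition~\ref{lln} with $u(x)=\|x\|^2$.

\emph{One cycle does not suffice.} Use independent blocks of $p+2$ times, each position in the cycle having its own $\omega$. All sites are independent $\mathcal N(0,1)$ variables, except the pair $(0,1),(p+1,1)$ in each block. This pair is centred Gaussian, with covariance
\[
(2+\cos\omega)I_2\quad\text{under the null},\qquad
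2I_2+\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&-\cos\omega\end{pmatrix}\quad\text{under the alternative}.
\]
These are Gaussian PVAR$(p+1)$ processes, and they form an admissible family satisfying (A4). The null processes are white noises.

Draw the $\omega$'s independently and uniformly on $[0,2\pi)$. At the point $r(\cos\varphi,\sin\varphi)$, the characteristic functions of the pair are
\[
\exp[-r^2(2+\cos\omega)/2]\quad\text{and}\quad\exp[-r^2\{2+\cos(\omega-2\varphi)\}/2].
\]
They have the same average over $\omega$, an instance of \'Asgeirsson's mean value property. One cycle thus has the same law under both mixtures. Under the alternative mixture,
\[
\Delta^2=\frac1{ds}\sum_{\text{blocks}}\sin^2\omega\longrightarrow\frac1{2d(p+2)}
\]
in probability. So \eqref{risk} fails whenever $\delta^2$ is below this limit.\hfill$\square$

\subsection{Proof of Theorem~\ref{resolution}}

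The last assertion is Theorem~\ref{threshold}(i). By (A5) and \eqref{B2},
\begin{equation}\label{equiv}
\|B_2(\nu)\|\le\Delta(\nu)\le\kappa\|B_2(\nu)\| .
\end{equation}

\subsubsection*{Step 1: upper bound}

Let $\Gamma_\nu=\E W_\nu W_\nu^\top$. For a matrix $H$ of the same size, let $[H]$ denote its block with rows indexed by $Y_\nu$ and columns indexed by $Z_\nu^\circ$. Block inversion gives $B_2(\nu)=-\{(\Gamma_\nu^{-1})_{YY}\}^{-1}[\Gamma_\nu^{-1}]$. Hence $[\Gamma_\nu^{-1}]=0$ under $H_0$, and in general $\|[\Gamma_\nu^{-1}]\|\ge\Delta(\nu)/\kappa^2$.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Define the polynomial $P$, of degree $n-1$, by
\[
1-xP(x)=\mathsf T_n\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\,\mathsf T_n\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
The denominator equals $(\rho^n+\rho^{-n})/2$, so $|P(x)-1/x|\le2\rho^n$ on $[1,\kappa]$. The block $[\cdot]$ has $d$ rows, whence
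\[
\|[P(\Gamma_\nu)]-[\Gamma_\nu^{-1}]\|\le2\sqrt d\,\rho^n .
\]
It follows that $\{(ds)^{-1}\sum_\nu\|[P(\Gamma_\nu)]\|^2\}^{1/2}$ is at most $2\rho^n$ under $H_0$. It is at least $\delta/\kappa^2-2\rho^n$ when $\Delta\ge\delta$. The polynomial $\Gamma\mapsto\|[P(\Gamma)]\|^2$ has degree at most $2(n-1)\le N$. By Proposition~\ref{lln}, every $\delta>4\kappa^2\rho^n$ is detected.

\subsubsection*{Step 2: two patterns}

We construct two centred patterns, each with a first site, some inner sites and a last site, and with covariance eigenvalues in $[1,\kappa]$. Let $\phi(\omega)$ be the coefficient of the first site in the linear projection of the last site on all the others.

\emph{The chain} has sites $0,\dots,n$, of which $n-1$ are inner. It is
\[
g+\lambda\sum_{j=1}^n\xi_j\{e_{j-1}+\sin(\theta+\pi j/n)e_j\},\qquad 4\lambda^2=\kappa-1,
\]
where $g$ and $(\xi_j)$ are independent standard Gaussian vectors. The covariance of the second term lies between $0$ and $4\lambda^2I$. The total covariance is tridiagonal, with off-diagonal entries $\lambda^2\sin(\omega+\pi j/n)/2$. By Cramer's rule, $|\phi(\omega)|$ is the modulus of their product, divided by the determinant of the covariance of sites $0,\dots,n-1$. This determinant is at most $\kappa^n$. By \eqref{sine},
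\[
\phi=0\ \text{ on }\Omega_0(n),\qquad |\phi|\ge2\rho_0^n\ \text{ on }\Omega_1(n).
\]

\emph{The sinusoid} is built from the complex variables
\[
\Xi_j=g_j+\sqrt{2\gamma}\,\xi\,e^{\mathrm ij\theta},\qquad j=0,\dots,n,\qquad 4\gamma=\kappa-1,
\]
where $\xi$ and the $g_j$ have independent $\mathcal N(0,1)$ real and imaginary parts. Its first site is $\operatorname{Re}\Xi_0$ and its last site is $\operatorname{Im}\Xi_n$. Its $2n-2$ inner sites are the real and imaginary parts of $\Xi_1,\dots,\Xi_{n-1}$.

Put $\Xi_j'=e^{-\mathrm ij\omega}\Xi_j$. By Lemma~\ref{angle}, the vectors $\operatorname{Re}\Xi'$ and $\operatorname{Im}\Xi'$ are uncorrelated. Each has the tridiagonal covariance with diagonal $1+2\gamma$ and off-diagonal $\gamma$, whose eigenvalues lie in $[1,\kappa]$. The same bounds hold for the pattern, which is a subvector of an orthogonal transform of $\Xi'$. Since $1+2\gamma=\gamma(\rho+\rho^{-1})$, the leading minors of this tridiagonal matrix are
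\[
\mathsf D_j=\gamma^j\,\frac{\rho^{-j-1}-\rho^{j+1}}{\rho^{-1}-\rho}.
\]
After projection on the inner sites, the residual of $\operatorname{Re}\Xi_0'$ has variance $\mathsf D_n/\mathsf D_{n-1}$. Its covariance with $\operatorname{Re}\Xi_n'$ is $\pm\gamma^n/\mathsf D_{n-1}$, and its covariance with $\operatorname{Im}\Xi_n'$ is zero. Now $\Xi_0=\Xi_0'$ and $\operatorname{Im}\Xi_n=\sin(n\omega)\operatorname{Re}\Xi_n'+\cos(n\omega)\operatorname{Im}\Xi_n'$. Hence $|\phi(\omega)|=|\sin n\omega|\,\gamma^n/\mathsf D_n$, and
\[
\phi=0\ \text{ on }\Omega_0(n),\qquad |\phi|\ge(1-\rho^2)\rho^n\ \text{ on }\Omega_1(n).
\]

\subsubsection*{Step 3: placing the patterns}

Use the sinusoid for the bound with $N\le dp$, and the chain for the bound with $N\le2dp+1$. In both cases the number $j$ of inner sites is at most $\min(N,dp)$, and $N\le2n-1$. We place each copy so that its last site comes exactly $p+1$ time units after its first site, with the inner sites strictly between them in time. Let $h=\lceil p/2\rceil$.

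If $j\le dh$, use blocks of times $0,\dots,p+h$. Take the first sites at times $0,\dots,h-1$, the inner sites at times $h,\dots,p$, and the last sites at times $p+1,\dots,p+h$. Each of these ranges contains at least $dh$ sites. A block has at most $3dp$ sites and holds $\lfloor dh/\max(j,1)\rfloor\ge dp/(4N)$ disjoint copies.

If $j>dh$, put one copy in each block of $p+2$ times. Such a block has at most $3dp\le6N$ sites.

In both cases a cycle holds at least $ds/(13N)$ copies for large $s$. Fill the unused sites with independent $\mathcal N(0,1)$ variables. The resulting family is admissible and satisfies (A5).

The projection of a site on the past involves only earlier sites of the same copy. All of them are within $p$ lags, except the first site as seen from the last. Therefore $\mathcal P_0\subset H_0$. Under $\mathcal P_1$, each copy contributes an entry $\phi(\omega)$ to some $B_2(\nu)$. By \eqref{equiv},
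\[
\Delta\ge\frac{\min_{\Omega_1(n)}|\phi|}{\sqrt{13N}} .
\]
The two mixtures agree on the sample, which proves both lower bounds.\hfill$\square$

\subsection{Proof of Theorem~\ref{clt}}

Let $U_\nu^K$ be $U_\nu$ computed after clipping every coordinate of the data to $[-K,K]$. Let $U_\nu^*$ be the version with $K=s^{1/4}$. The probability that $U_\nu\ne U_\nu^*$ for some $\nu$ is $O(s^{-\tau/4})$, so we work with $U_\nu^*$. Call a quantity negligible if it is $O(s^{-A})$ for every $A$. By (A2), the mean of a product of a bounded number of coordinates, clipped at levels at most $s^{1/4}$, factorizes across time gaps of length at least $s/3$, with a negligible error.

\subsubsection*{Step 1: means and covariances}

Clipping at $s^{1/4}$ changes the first two moments by $o(s^{-1/2})$. Proposition~\ref{det} therefore gives
\begin{equation}\label{mean}
\E U_\nu^*=D(\nu)+o(s^{-1/2}),
\end{equation}
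uniformly in $\nu$ and in the law.

Let $F,F'$ be monomials of degree at most two in two windows at distance $h$, clipped at arbitrary levels. Clipping them further at level $R$ changes them by $O(R^{-\tau/2})$ in $L^2$. Thus
\[
|\cov(F,F')|\le CR^{-\tau/2}+CR^4a(h).
\]
Taking for $R$ a power of $1+h$ shows that this covariance is $O((1+h)^{-A})$ for every $A$.

Now consider a product occurring in $U_\nu$ and a product occurring in $U_{\nu'}$. Pair each window of season $\nu$ with the window of season $\nu'$ at offset $|\nu-\nu'|_s$, treating a missing factor as one. For large $s$, different pairs are at least $s/3$ apart. Up to a negligible error, the covariance of the two clipped products is therefore
\[
\prod_{\text{pairs}}\E FF'-\prod_{\text{pairs}}\E F\,\E F'=O\big((1+|\nu-\nu'|_s)^{-A}\big).
\]
This bound is uniform in the clipping levels, up to $s^{1/4}$. Replacing one factor at a time, the same factorization gives $\E(U_\nu^*-U_\nu^K)^2\le CK^{-\tau}+o(1)$ for fixed $K$. Together these bounds yield
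\begin{equation}\label{covsum}
\max_\nu\sum_{\nu'}|\cov(U_\nu^*,U_{\nu'}^*)|\le C,\qquad
\lim_{K\to\infty}\limsup_{s\to\infty}\,\max_\nu\sum_{\nu'}|\cov(U_\nu^*-U_\nu^K,\,U_{\nu'}^*-U_{\nu'}^K)|=0 .
\end{equation}

\subsubsection*{Step 2: null distribution}

Fix $K$. Consider $r$ clipped coordinates whose times have diameter $h$, and split them at the largest gap. Making the two groups independent changes each mixed moment by $O(a(\lceil h/r\rceil))$ and annuls the joint cumulant. So this cumulant is $O((1+h)^{-A})$ for every $A$.

A joint cumulant of products is the sum, over the indecomposable partitions of their factors, of the products of the cumulants of the parts \citep[Theorem~2.3.2]{Br81}. Suppose that two of the seasons $\nu_1,\dots,\nu_j$ are at distance $h$ modulo $s$. Every indecomposable partition then has a part containing two times at least $h/j-L$ apart. Hence, for each $j\ge2$,
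\begin{equation}\label{cum}
\max_{\nu_1}\sum_{\nu_2,\dots,\nu_j}|\operatorname{cum}(U_{\nu_1}^K,\dots,U_{\nu_j}^K)|\le C_{j,K}.
\end{equation}

Let $Q^K=s^{-1/2}\sum_\nu(U_\nu^K-\E U_\nu^K)$, and define $Q^*$ in the same way. Pass to a subsequence on which $\var Q^*\to\sigma^2$ and $\var Q^K\to\sigma_K^2$ for every integer $K$. By \eqref{cum}, the cumulants of $Q^K$ of order $j\ge3$ are $O(s^{1-j/2})$. Thus $Q^K\to\mathcal N(0,\sigma_K^2)$. By \eqref{covsum}, $\sigma_K\to\sigma$ and $Q^*\to\mathcal N(0,\sigma^2)$. Under $H_0$, \eqref{mean} gives $Q_s=Q^*+o_\PP(1)$.

The statistic $\hat\sigma_s$ is a seminorm of the sequence $(U_\nu)$. Under $H_0$, centring the $U_\nu^*$ changes it by $o(\sqrt{b/s})$. Replacing them next by $U_\nu^K-\E U_\nu^K$ changes it by an amount that is small in $L^2$ for large $K$, by \eqref{covsum}. For fixed $K$, the square of the resulting statistic has mean $\var Q^K+O(1/b)$, by the covariance decay of Step~1. Its variance is $O(b/s)$, by \eqref{cum} with $j=2$ and $j=4$. Hence $\hat\sigma_s\to\sigma$ in probability, and part (i) follows.

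\subsubsection*{Step 3: power and optimality}

Let $\bar D=s^{-1}\sum_{\nu>L}D(\nu)$. By Proposition~\ref{det}, (A1) and (A3), we have $0\le D(\nu)\le C$ and $\bar D\ge c\Delta^2-C/s$. From \eqref{mean} and \eqref{covsum},
\[
Q_s=\sqrt s\,\bar D+O_\PP(1),\qquad \hat\sigma_s^2=O_\PP(1+b\bar D).
\]
In part (ii), $\sqrt s\,\bar D\to\infty$. Since $b\le\sqrt s$, the ratio $\sqrt s\,\bar D/(1+b\bar D)^{1/2}$ also diverges. This proves (ii).

For (iii), keep the blocks and the process $Y^0$ from the proof of Theorem~\ref{threshold}. In each block, use $\zeta=\lambda\xi(e_{v_0}+\varsigma e_{v_{k+1}^+})$, where $\xi$ is standard normal and $\varsigma$ is an independent sign with mean $x$. For small $\lambda$, this family satisfies the assumptions. If $x=0$ in all blocks, $H_0$ holds with $\Phi=0$. If $x=\pm t$ in all blocks, the last season of each block has misfit at least $\lambda^2t$, so $\Delta\ge ct$.

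Choose the signs of $x$ independently and uniformly across the positions in the cycle, and suppose that all the $\varsigma$'s are revealed. At one position, the likelihood ratio with respect to $x=0$ has second moment
\[
\tfrac12\{(1+t^2)^N+(1-t^2)^N\}=1+O(t^4).
\]
Take $t=r_s/c$. The full likelihood ratio has second moment at most $\{1+O(t^4)\}^s$, which tends to one. The total variation distance between the null law and the alternative mixture therefore tends to zero.\hfill$\square$

\end{document}
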